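# REGULAR INVEX SYMMETRIC DUAL PROGRAMS ARE CONVEX ON BOUNDED SETS, UP TO COORDINATES AND SCALING

Claude

*Autonomous unpublished manuscript*

Let a $C^2$ kernel $K(x,y)$ have a strict saddle point $(a,b)$ with definite partial Hessians and coercive sections. Under the invexity hypotheses of symmetric duality, $K-K(a,b)$ is shown to become strongly convex-concave on any bounded set after separate changes of the two variables and multiplication by a positive factor $\alpha(x)\beta(y)$. Such a representation, with factors concave in the new variables, exists exactly when a strict Wolfe type weak duality holds for finite mixtures. Pseudo-invex kernels are represented similarly with a factor $\omega(x,y)$. Both representations preserve self duality.

## 1. INTRODUCTION

Following Dorn [6], Dantzig, Eisenberg and Cottle [5] attached a symmetric pair of dual programs to a convex-concave kernel $K(x,y)$. Mond and Cottle [13] studied the self dual case, Mond and Weir [14] gave a second pair suited to pseudoconvex-pseudoconcave kernels, and Weir and Mond [22] admitted several objectives. Smart and Mond [18] and Gulati, Husain and Ahmed [9] replaced convexity by the invexity of Hanson [10]. In [9] all the sections $K(\cdot,y)$ are invex, or pseudo-invex, with respect to one function $\eta$, and all the sections $-K(x,\cdot)$ with respect to one function $\xi$. This raises the question of how far the resulting theory extends beyond the convex one.

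Convex functions composed with a common diffeomorphism are invex with respect to a common $\eta$, which is the origin of the name (Craven [3]). Recent work on hidden convexity, such as [7, 15], takes a representation of this kind as its hypothesis. Much less is known in the converse direction. A single coercive function whose only critical point is a nondegenerate minimum can be made quadratic by following its gradient flow; compare [8]. For several functions, Craven [4] derives a local convexity property from invexity under further restrictions, and relates the scaling of constraints to V-invexity. Ben-Israel and Mond [1] and Martin [12] characterise invexity and its variants by optimality and duality properties, but do not produce a convex problem. We know of no converse for a kernel away from a neighbourhood of its solution.

In this paper we prove such a converse. Suppose that a $C^2$ kernel has a strict saddle point $(a,b)$, that its two partial Hessians there are definite, and that $K(\cdot,b)$ and $-K(a,\cdot)$ are coercive. If the kernel is invex, then on any bounded set

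$$
K(x,y)=K(a,b)+\frac{k\big(\varphi(x),\psi(y)\big)}{\alpha(x)\beta(y)},
$$

where $\varphi,\psi$ are changes of coordinates, $k$ is strongly convex-concave, and $\alpha,\beta$ are positive and concave in the new coordinates. Sign constraints are allowed, and no continuity is required of $\eta$ or $\xi$.

Theorem 3 shows that this representation is equivalent to a strict weak duality inequality for finite mixtures. Thus, among kernels with such a saddle point, no generalised convexity which yields that inequality can lead outside this class. For pseudo-invex kernels the same formula holds with a positive denominator $\omega(x,y)$. Examples show that the denominator cannot be omitted, that it need not split in the pseudo-invex case, and that the displayed formula may fail on the whole space. The coordinates depend on the solution, so the results describe the structure of the programs and do not give an algorithm.

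The proof uses three familiar ideas: linearisation along a flow, as in [8]; the transformation of Charnes and Cooper [2] and Schaible [16]; and the convexification of monotone functions by a steep change of variables, as in Sun, McKinnon and Li [19]. The new point is that invexity supplies one scaling which makes all the sections monotone along one flow, and that this can be joined to their convexity near the solution.

## 2. PREREQUISITES

Throughout, $K:R^n\times R^m\to R$ is of class $C^2$, and *smooth* means $C^\infty$. For the multiobjective problems of [9] with a fixed multiplier $\lambda$, our $K$ stands for their $\lambda^TK$. We write $e_i$ for the coordinate vectors and $e$ for their sum. Let

$$
X=\{x\in R^n\mid x_i\ge0,\ i\in I\},\qquad Y=\{y\in R^m\mid y_j\ge0,\ j\in J\},
$$

where the index sets $I,J$ may be empty, and let $X^*=\{p\mid p^Tx\ge0\text{ for all }x\in X\}$, with $Y^*$ defined similarly. A point $u\in X$ is a *Kuhn-Tucker point* of a function $F$ on $X$ if $\nabla F(u)^T(x-u)\ge0$ for all $x\in X$. Equivalently, $\nabla F(u)\in X^*$ and $u^T\nabla F(u)=0$.

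DEFINITION 1: We call $K$ an *invex kernel* if there is $\eta:X\times X\to R^n$ with $\eta(x,u)+u\in X$ and

$$
K(x,y)-K(u,y)\ge\eta(x,u)^T\nabla_xK(u,y)\qquad(x,u\in X,\ y\in Y),\tag{1}
$$

and if the functions $-K(x,\cdot)$, $x\in X$, satisfy the corresponding conditions on $Y$ with a function $\xi$. We call $K$ a *pseudo-invex kernel* if, in both variables, (1) is replaced by the implication

$$
\eta(x,u)^T\nabla_xK(u,y)\ge0\ \Rightarrow\ K(x,y)\ge K(u,y).
$$

DEFINITION 2: For $(a,b)\in X\times Y$ put

$$
\gamma=K(a,b),\qquad f(x)=K(x,b)-\gamma,\qquad g(y)=\gamma-K(a,y).
$$

The point $(a,b)$ is a *regular saddle point* if

- (R1): $f>0$ on $X\setminus\{a\}$ and $g>0$ on $Y\setminus\{b\}$,
- (R2): $\nabla_{xx}K(a,b)$ and $-\nabla_{yy}K(a,b)$ are positive definite, and
- (R3): the sets $X_c=\{x\in X\mid f(x)\le c\}$ and $Y_c=\{y\in Y\mid g(y)\le c\}$ are bounded for each $c>0$.

Every bounded subset of $X\times Y$ lies in some $X_c\times Y_c$.

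REMARK 1. For an invex or pseudo-invex kernel, (R1) follows from (R2), (R3) and the Kuhn-Tucker conditions for $f$ at $a$ and $g$ at $b$. Indeed, every Kuhn-Tucker point of $f$ is a global minimiser, and $a$ is a strict local minimiser. The mountain pass theorem on closed convex sets [20] says that a coercive $C^1$ function with a strict local minimiser, and another point of no greater value, has a Kuhn-Tucker point at a higher level. Hence $f$ has no second minimiser. The same applies to $g$.

DEFINITION 3: A *dual mixture* consists of points $u\in X$, $v_1,\dots,v_l\in Y$ and positive weights $\mu_j$ with sum one, such that $u$ is a Kuhn-Tucker point of $\sum\mu_jK(\cdot,v_j)$ on $X$. A *primal mixture* consists of $y\in Y$, $x_1,\dots,x_l\in X$ and such weights, with $y$ a Kuhn-Tucker point of $-\sum\mu_jK(x_j,\cdot)$ on $Y$.

Mixtures of this kind occur in the optimality conditions for minimax problems (Schmitendorf [17]).

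DEFINITION 4: A *convex chart* for a compact set $D\subset R^n$ is a smooth diffeomorphism $\varphi$ from an open neighbourhood of $D$ onto an open subset of $R^n$ such that $\varphi(D)$ is convex. A $C^2$ function $F$ is *strongly convex in* $\varphi$ if the Hessian of $F\circ\varphi^{-1}$ is positive definite throughout $\varphi(D)$. A $C^2$ kernel is *strongly convex-concave* on a product of compact convex sets if its first partial Hessian is positive definite and its second is negative definite there.

For a vector field $V$ we abbreviate $V^T\nabla F$ to $VF$. The *Euler field* of a chart centred at a point is the field $z\mapsto z$ in that chart. We shall use the Tietze-Nakajima theorem [21]: a closed connected subset of $R^n$ is convex if its intersection with some ball about each of its points is convex.

## 3. SIMULTANEOUS CONVEXIFICATION

In this section only one variable is changed. A *compact family* consists of functions $G(\cdot,y)$, where $G$ is $C^2$ and $y$ ranges over a compact set, together with finitely many further $C^2$ functions.

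LEMMA 1. *Let every member $G$ of a compact family satisfy $G(0)\le0$, with $\nabla^2G(0)$ positive definite whenever $G(0)=0$. Then there are $\rho,\kappa>0$ such that, on the ball $|x|\le\rho$, each member either has positive definite Hessian throughout or satisfies $x^T\nabla G-G\ge\kappa$ throughout. In particular, $x^T\nabla G(x)>G(x)$ for $0<|x|\le\rho$.*

PROOF: By compactness there is $\kappa>0$ such that all members with $G(0)\ge-2\kappa$ have positive definite Hessian at the origin, and hence on a common ball. For these, strict convexity gives $x^T\nabla G(x)-G(x)>-G(0)\ge0$ when $x\ne0$. For the other members, $x^T\nabla G-G$ exceeds $2\kappa$ at the origin. By equicontinuity it exceeds $\kappa$ on a common ball. □

LEMMA 2. *Let $E\subset R^n$ be compact and $0<r_1<r_2$. Suppose that every member $H$ of a compact family, defined near $E$, satisfies the following at each $x\in E$:*

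$$
\nabla^2H(x)\text{ is positive definite if }|x|\le r_2,\qquad x^T\nabla H(x)>0\text{ if }|x|\ge r_1.
$$

*Then there is a smooth diffeomorphism $\Theta$ of $R^n$ onto an open ball such that every $H\circ\Theta^{-1}$ has positive definite Hessian on $\Theta(E)$.*

PROOF: Write $x=t\theta$ with $t=|x|$. Choose $M,\kappa>0$ so that, for all members, $|\nabla H|\le M$ and $\|\nabla^2H\|\le M$ on $E$, and $\theta^T\nabla H\ge\kappa$ on $E\cap\{t\ge r_1\}$. Fix

$$
0<\delta<\min\{r_2-r_1,\ \kappa^2r_1/(4M^2)\}.
$$

For $\Lambda\ge1/\delta$ let $P$ be a smooth nondecreasing function, zero on $[0,r_1]$ and equal to $\Lambda$ on $[r_1+\delta,\infty)$. Put

$$
T(t)=\int_0^t\exp\Big(-\int_0^sP\Big)\,ds,\qquad \Theta(t\theta)=T(t)\theta,\qquad q(t)=\frac{T(t)}{tT'(t)}.
$$

Then $\Theta$ is a diffeomorphism onto an open ball, and is the identity for $t\le r_1$. Concavity of $T$ gives $q\ge1$. Since $T(t)\le t$, we also have $1/q\ge T'\ge1-\int_0^tP$. Considering $t\le r_1+\delta$ and $t\ge r_1+\delta$ separately, we obtain

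$$
\frac{q-1}{q^2}\le\min\Big\{1,\int_0^tP\Big\}\le\delta P(t).\tag{2}
$$

Let $x(s)$ be a curve whose image under $\Theta$ is a line traversed at constant nonzero speed. Write $\dot x=\dot t\,\theta+\zeta$, where $\zeta=t\dot\theta$ is orthogonal to $\theta$. The radial and tangential parts of the equation $d^2(T(t)\theta)/ds^2=0$ are

$$
\ddot t=P\dot t^2+\frac{T}{T'}|\dot\theta|^2,\qquad \ddot\theta+|\dot\theta|^2\theta=-\frac{2T'}{T}\,\dot t\,\dot\theta.
$$

Hence

$$
\ddot x=\Big(P\dot t^2+\frac{q-1}{t}|\zeta|^2\Big)\theta+\frac{2(q-1)}{qt}\,\dot t\,\zeta.\tag{3}
$$

Now

$$
\frac{2M}{q}|\dot t||\zeta|\le\frac\kappa2|\zeta|^2+\frac{2M^2}{\kappa q^2}\dot t^2.
$$

At points of $E$ with $t\ge r_1$, this inequality, (2), (3) and the choice of $\delta$ yield

$$
\nabla H^T\ddot x\ge\frac\kappa2\Big(P\dot t^2+\frac{q-1}{t}|\zeta|^2\Big)\ge0.\tag{4}
$$

The second derivative of $H(x(s))$ is $\dot x^T\nabla^2H\dot x+\nabla H^T\ddot x$. It is therefore positive at points of $E$ with $t\le r_2$. For $t\ge r_2$ we have

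$$
P=\Lambda,\qquad q\ge(r_1/t)\exp\big(\Lambda(r_2-r_1-\delta)\big).
$$

As $E$ is bounded, a large $\Lambda$ makes the lower bound in (4) exceed $M|\dot x|^2$ there. The second derivative is then positive on all of $E$. □

THEOREM 1. (Convexification.) *Let $h_1,\dots,h_l$ be $C^2$ functions on $R^n$ such that $D=\{x\mid h_j(x)\le0\text{ for all }j\}$ is compact. Let $\mathcal G$ be a compact family on $R^n$ and let $a\in D$. Assume that*

- (A1): *$a$ is the unique point of $D$ at which all members of $\mathcal G$ are nonpositive,*
- (A2): *in some smooth chart centred at $a$, those functions among the $h_j$ and the members of $\mathcal G$ which vanish at $a$ have positive definite Hessian there, and*
- (A3): *for each $u\in D\setminus\{a\}$ there is $d\in R^n$ with*

$$
d^T\nabla G(u)>G(u)\quad(G\in\mathcal G),\qquad d^T\nabla h_j(u)>0\quad\text{whenever }h_j(u)=0.\tag{5}
$$

*Then there are a convex chart $\varphi$ for $D$ and a smooth positive function $\alpha$ on its domain such that $-\alpha$ and all the functions $\alpha G$, $G\in\mathcal G$, are strongly convex in $\varphi$.*

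PROOF: *Step 1: a vector field.* By Lemma 1, the Euler field of the chart in (A2) satisfies (5) at all points of $D\setminus\{a\}$ near $a$. A vector satisfying (5) at $u$ also does so at nearby points of $D$, and the conditions (5) are convex in $d$. A partition of unity therefore gives a smooth compactly supported field $V$ which is the Euler field near $a$ and satisfies (5) on $D\setminus\{a\}$.

We next absorb the constraints into the family. There is $\delta>0$ such that $Vh_j>h_j$ at all points of $D\setminus\{a\}$ with $h_j\ge-\delta$. Near $a$ this follows from Lemma 1, and elsewhere from (5) and compactness. Take a smooth convex nondecreasing function $\sigma$ which is constant on $(-\infty,-\delta]$ and is the identity on $[-\delta/2,\infty)$. It preserves signs and satisfies $\tau\sigma'(\tau)\ge\sigma(\tau)$. Consequently

$$
V(\sigma\circ h_j)=\sigma'(h_j)\,Vh_j>\sigma(h_j)\quad\text{on }D\setminus\{a\}.
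$$

Indeed, where $\sigma'(h_j)>0$ we use $Vh_j>h_j$, and where $\sigma'(h_j)=0$ the right side is negative.

Adjoin the functions $\sigma\circ h_j$ and the constant $-1$ to $\mathcal G$. The enlarged family satisfies (A1), (A2) and

$$
VG>G\quad\text{on }D\setminus\{a\}\qquad(G\in\mathcal G).\tag{6}
$$

*Step 2: linearisation.* Let $\Phi_s$ be the flow of $V$. For $x\in D\setminus\{a\}$, the orbit $\Phi_{-s}(x)$, $s\ge0$, stays in $D$, because every active constraint strictly decreases along it. By (6),

$$
G(\Phi_{-s}(x))\le \exp(-s)\,G(x).
$$

So all members are nonpositive at any limit point of the orbit, and (A1) shows that the orbit tends to $a$. In particular, $D$ is connected.

The set $U$ of all points whose backward orbits tend to $a$ is open and contains $D$. If $z$ denotes the chart in (A2), then

$$
\Psi(x)=\exp(s)\,z(\Phi_{-s}(x))\qquad(x\in U)
$$

is independent of $s$ for large $s$. One value of $s$ serves on a neighbourhood of any two given points, so $\Psi$ is an injective local diffeomorphism. It agrees with $z$ near $a$ and satisfies $\Psi\circ\Phi_s=\exp(s)\Psi$. We use $\Psi$ as a coordinate and call it $x$ again. Then $a=0$, and (6) becomes

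$$
x^T\nabla G(x)>G(x)\qquad(x\in D\setminus\{0\},\ G\in\mathcal G).\tag{7}
$$

*Step 3: scaling.* For $\varepsilon>0$ put

$$
\alpha(x)=(\varepsilon^2+|x|^2)^{-1/2},\qquad w=\alpha(x)x.
$$

The map $x\mapsto w$ is a radial diffeomorphism onto the open unit ball. Along a line in the $w$ coordinates we have $\ddot\alpha x+2\dot\alpha\dot x+\alpha\ddot x=0$, and so

$$
\frac{d^2}{ds^2}(\alpha G)=\alpha\,\dot x^T\nabla^2G\,\dot x-\ddot\alpha\,(x^T\nabla G-G).\tag{8}
$$

Differentiating $\varepsilon^2\alpha^2+|w|^2=1$ twice gives $-\varepsilon^2\alpha\ddot\alpha=\varepsilon^2\dot\alpha^2+|\dot w|^2$. The Cauchy-Schwarz inequality, applied to $\alpha\dot x=\dot w-\dot\alpha x$, gives

$$
\alpha^2|\dot x|^2\le\frac{|\dot w|^2+\varepsilon^2\dot\alpha^2}{\varepsilon^2\alpha^2}.
$$

Thus $-\ddot\alpha\ge\alpha^3|\dot x|^2$. On the ball of Lemma 1, (8) now yields

$$
\frac{d^2}{ds^2}(\alpha G)\ge\alpha\Big[\dot x^T\nabla^2G\,\dot x+\frac{x^T\nabla G-G}{\varepsilon^2+|x|^2}\,|\dot x|^2\Big].\tag{9}
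$$

Take $\rho,\kappa$ from that lemma. Choose $0<r\le\rho/2$ so small that $\kappa/(5r^2)$ exceeds the norms of all the Hessians on $|x|\le\rho$. In either alternative of the lemma, the right side of (9) is positive whenever $|x|\le2r$, $\varepsilon\le r$ and $\dot x\neq0$.

On the other hand,

$$
x^T\nabla(\alpha G)=\alpha\Big[x^T\nabla G-G+\frac{\varepsilon^2}{\varepsilon^2+|x|^2}\,G\Big].
$$

By (7) and compactness, we can fix $\varepsilon\le r$ so that this is positive for all members on $D\cap\{|x|\ge r\}$.

*Step 4: conclusion.* In the $w$ coordinates the functions $\alpha G$ satisfy the hypotheses of Lemma 2, with $r_1,r_2$ the radii corresponding to $|x|=r$ and $|x|=2r$. Let $\varphi$ be the composite of $\Psi$, the map $x\mapsto w$ and $\Theta$. Every $(\alpha G)\circ\varphi^{-1}$ has positive definite Hessian on $\varphi(D)$. The member $G=-1$ gives this property for $-\alpha$.

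Finally, near each of its points, $\varphi(D)$ is defined by the inequalities $(\alpha\,\sigma(h_j))\circ\varphi^{-1}\le0$, whose left sides are convex on a small ball about that point. Being compact and connected, $\varphi(D)$ is convex by the Tietze-Nakajima theorem. □

## 4. WOLFE TYPE SYMMETRIC DUALITY

The Wolfe type pair on $X\times Y$ is the following.

PRIMAL PROBLEM.

(WP): Minimise $K(x,y)-y^T\nabla_yK(x,y)$ subject to $-\nabla_yK(x,y)\in Y^*$, $(x,y)\in X\times Y$.

DUAL PROBLEM.

(WD): Maximise $K(u,v)-u^T\nabla_xK(u,v)$ subject to $\nabla_xK(u,v)\in X^*$, $(u,v)\in X\times Y$.

REMARK 2. When $X$ and $Y$ are orthants, this is the pair of [5]. In [9] the gradient inequalities are kept while the variables are free. Suppose that $(a,b)$ solves both scalarised problems of [9] and that both partial Hessians there are nonsingular. Solve $\nabla_yK(x,y(x))=\nabla_yK(a,b)$ near $a$. Along these feasible points the primal objective has gradient $\nabla_xK$, so $\nabla_xK(a,b)=0$. Similarly $\nabla_yK(a,b)=0$. Invexity then gives (R2). With coercive sections, that situation is therefore covered by the case $X=R^n$, $Y=R^m$.

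A dual mixture with $l=1$ is feasible for (WD), with objective value $K(u,v_1)$. At a regular saddle point, the strict form of weak duality for mixtures is the following condition.

(W): *Every dual mixture with $u\ne a$ satisfies $\sum\mu_jK(u,v_j)<\gamma$, and every primal mixture with $y\ne b$ satisfies $\sum\mu_jK(x_j,y)>\gamma$.*

THEOREM 2. (Weak Duality.) *An invex kernel with a regular saddle point satisfies* (W).

PROOF: For a dual mixture with $u\neq a$ put $p=\sum\mu_j\nabla_xK(u,v_j)$. Since $u+\eta(a,u)\in X$, we have $\eta(a,u)^Tp\ge0$. By (1),

$$
\sum\mu_jK(u,v_j)\le\sum\mu_jK(a,v_j).
$$

If all $v_j=b$, this says $f(u)\le0$, contrary to (R1). Hence some $v_j\ne b$, and the right side is less than $\gamma$. Primal mixtures are treated symmetrically. □

THEOREM 3. (Representation.) *Let $(a,b)$ be a regular saddle point of $K$. Then* (W) *holds if and only if, for every $c>0$, there are convex charts $\varphi$ for $X_c$ and $\psi$ for $Y_c$, smooth positive functions $\alpha,\beta$, and a strongly convex-concave kernel $k$ on $\varphi(X_c)\times\psi(Y_c)$, such that*

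$$
K(x,y)=\gamma+\frac{k(\varphi(x),\psi(y))}{\alpha(x)\beta(y)}\qquad(x\in X_c,\ y\in Y_c)\tag{10}
$$

*and $\alpha\circ\varphi^{-1}$, $\beta\circ\psi^{-1}$ are concave on $\varphi(X_c)$, $\psi(Y_c)$ respectively.*

*In particular, every invex kernel with a regular saddle point has this representation.*

PROOF: We may take $\gamma=0$. Assume (W). We apply Theorem 1 to $D=X_c$, with the constraints $-x_i$ $(i\in I)$ and $f-c$, and with the family $K(\cdot,y)$, $y\in Y_c$.

Condition (A1) follows from (R1). The only functions vanishing at $a$ are $f$ and those $-x_i$ with $a_i=0$. In the chart given by

$$
x=a+z-\delta|z|^2e,\tag{11}
$$

their Hessians at $z=0$ are $\nabla^2f(a)-2\delta(e^T\nabla f(a))\,\mathrm{Id}$ and $2\delta\,\mathrm{Id}$. Thus (A2) holds for small $\delta>0$.

For (A3), fix $u\in X_c\setminus\{a\}$ and consider the compact subset of $R^{n+1}$ formed by

$$
\big(\nabla_xK(u,y),-K(u,y)\big)\ \ (y\in Y_c),\qquad(-e_i,0)\ \ (i\in I,\ u_i=0),\qquad(0,1).
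$$

If its convex hull contained the origin, there would be nonnegative coefficients, not all zero, with

$$
\sum\mu_j\nabla_xK(u,v_j)=\sum\nu_ie_i,\qquad\sum\mu_jK(u,v_j)=\nu_0\ge0.
$$

The $\mu_j$ cannot all vanish. After normalisation we would have a dual mixture violating (W). Hence some vector $(d,\tau)$ has positive inner product with every point of the set. We have $\tau>0$ and may take $\tau=1$. Since $b\in Y_c$, also $d^T\nabla f(u)>f(u)>0$. This proves (5).

Theorem 1 gives $\varphi$ and $\alpha$. Applied to $-K(x,\cdot)$, $x\in X_c$, it gives $\psi$ and $\beta$. Define $k$ by (10). A positive factor depending on one variable does not affect definiteness of the Hessian in the other, so $k$ is strongly convex-concave.

Conversely, suppose that the representations exist and that a dual mixture with $u\ne a$ has $\tau=\sum\mu_jK(u,v_j)\ge0$. Choose $c$ so that $u\in X_c$ and all $v_j\in Y_c$. Put

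$$
H(x)=\alpha(x)\Big(\sum\mu_jK(x,v_j)-\tau\Big)=\sum\frac{\mu_j}{\beta(v_j)}\,k(\varphi(x),\psi(v_j))-\tau\alpha(x).
$$

Let $x(s)=\varphi^{-1}((1-s)\varphi(u)+s\varphi(a))$ for $0\le s\le1$. Then $H(x(s))$ is strictly convex and vanishes at $s=0$. Its derivative there is nonnegative, because the curve lies in $X$ and $u$ is a Kuhn-Tucker point of the mixture. Hence $H(a)>0$. But all $K(a,v_j)\le0$, so $H(a)\le0$. This contradiction and its primal counterpart prove (W). □

By (R1), the kernel $k$ has the unique saddle point $(\varphi(a),\psi(b))$, with value zero.

REMARK 3. Theorem 2 uses invexity only to show that Kuhn-Tucker points of averages of sections are global minimisers. Any other hypothesis with this consequence also gives (10) at a regular saddle point. An example, with $X=R^n$ and $Y=R^m$, is geodesic convexity-concavity for a pair of complete Riemannian metrics.

The Lagrangian of an ordinary program is linear in its multipliers, so it fails (R2). Theorem 1 nevertheless applies directly to the programs of Hanson [10].

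COROLLARY 1. *Let the $C^2$ functions $f_0,\dots,f_l$ be invex on $R^n$ with respect to one $\eta$. Let $a$ be a Kuhn-Tucker point, with multipliers $\nu_j$, of the problem of minimising $f_0$ subject to $f_j\le0$ $(j\ge1)$. Suppose that the active gradients are linearly independent, and that*

$$
L=f_0-f_0(a)+\sum_{j\ge1}\nu_jf_j
$$

*is coercive and has positive definite Hessian at $a$. Then, for each $c>0$, the set $\{L\le c\}$ has a convex chart in which $\alpha\cdot(f_0-f_0(a)),\alpha f_1,\dots,\alpha f_l$ are all strongly convex, for one smooth $\alpha>0$.*

PROOF: Apply Theorem 1 to the family $f_0-f_0(a),f_1,\dots,f_l$ and the constraint $L-c$. As in Remark 1, $L>0$ away from $a$, which gives (A1).

Take the second order Taylor polynomials of the active $f_j$ as part of a coordinate system $x$ centred at $a$, and substitute $x=z+\delta|z|^2e$. The active $f_j$ then have Hessian $2\delta\,\mathrm{Id}$. Since $\nabla L(a)=0$, the Hessian of $f_0$ is positive definite for small $\delta$. This gives (A2).

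Let $u\neq a$. If no $d$ satisfies the first inequalities in (5), the separation argument above produces a convex combination $H$ of the family with $\nabla H(u)=0$ and $H(u)\ge0$. By invexity $u$ minimises $H$. As $H(a)\le0$, the minimum is zero and is attained at $a$ too. So $H$ involves only active constraints, and linear independence makes it a positive multiple of $L$. This contradicts $L(u)>0$. Hence $d$ exists, and it also satisfies $d^T\nabla L(u)>L(u)>0$. This proves (A3). □

In the following examples there are no sign constraints.

EXAMPLE 1. (The scaling is needed.) Write $x=(x_1,z)\in R\times R^2$, and put

$$
A_1=-A_2=\frac65\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A_3=-A_4=\frac65\begin{pmatrix}0&1\\1&0\end{pmatrix},
$$

with $\sigma_1=\sigma_2=1$ and $\sigma_3=\sigma_4=-1$. For small $\delta>0$ let $\chi:R^3\to[0,1]$ be smooth, equal to one near the origin and supported in $|x|<\delta$, with $|x||\nabla\chi|+|x|^2\|\nabla^2\chi\|\le\delta$. A slowly varying function of $\log|x|$ will do. Define

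$$
f_i(x)=\tfrac12\big(|x|^2+\sigma_i\sin x_1+\chi(x)\,z^TA_iz\big).
$$

A convex combination of the $f_i$ has the same form, with coefficients satisfying $|\sigma|\le1$ and $\|A\|\le\frac65\sqrt{(1+\sigma^2)/2}$.

If $|\sigma|\le1/2$, then $\|A\|<0.95$. The derivatives of $\chi$ contribute only $O(\delta)$ to the Hessian, so the combination is convex. If $|\sigma|>1/2$, the combination has nonzero gradient and values $O(\delta)$ on $|x|\le\delta$. Elsewhere it equals the convex function $\frac12(|x|^2+\sigma\sin x_1)$, whose minimum is at most $-1/48$. In both cases every critical point is a global minimiser.

By Farkas' lemma, the system $\eta^T\nabla f_i(u)\le f_i(x)-f_i(u)$, $1\le i\le4$, is therefore solvable for all $x,u$. Thus the $f_i$ have a common $\eta$.

However, no $C^2$ chart makes all four sets $\{f_i\le0\}$ convex near the origin. After an affine change, such a chart $x=x(w)$ would have $x(0)=0$ and identity derivative there. The Hessians of the $f_i$ would be positive semidefinite on the common tangent plane $w_1=0$. That is, all four matrices

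$$
\mathrm{Id}+A_i+\sigma_i\Gamma
$$

would be positive semidefinite, where $2\Gamma$ is the Hessian of $x_1(w)$ on that plane. Testing $i=1,2$ on the eigenvectors of $A_1$ gives $\operatorname{tr}\Gamma\ge2/5$. Testing $i=3,4$ on those of $A_3$ gives $\operatorname{tr}\Gamma\le-2/5$, a contradiction.

Now let $\mu(y)$, $y\in R$, be a smooth curve of weights which visits the four vertices of the simplex, and equals its barycentre near $y=0$ and for large $|y|$. The functions $f_i-\frac12|x|^2$ are bounded, so

$$
K(x,y)=\sum\mu_i(y)f_i(x)-Cy^2
$$

is concave in $y$ for large $C$. It is an invex kernel with a regular saddle point at the origin. Yet its sections are not even simultaneously quasiconvex in any $C^2$ chart about $x=0$.

The vector kernel with components $K^i=f_i(x)-y^2$ also explains why we scalarise. Its average has a regular saddle point at the origin, where every component vanishes. No common chart and positive factors make all four components convex in $x$.

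EXAMPLE 2. (Bounded sets are needed.) On $R\times R$ let

$$
K(x,y)=x^2-y^2+\delta\chi(x)\exp(-y^2)\sin\big(x\exp(y^2)\big),
$$

where $\chi$ is smooth, supported in $[1,3]$ and equal to one near $2$. For small $\delta>0$ we have $|K_x-2x|\le|x|$ and $|K_y+2y|\le|y|$. Hence the origin is a regular saddle point, and

$$
K(x,y)-K(u,y)\ge-\tfrac32u^2\ge-2uK_x(u,y).
$$

The same argument applies in $y$, so $K$ is an invex kernel. Along a sequence $y\to\infty$ we have $K_{xx}(2,y)=2-\delta\exp(y^2)$, whereas $K(2,y)$ and $K_x(2,y)$ are $O(y^2)$. So no fixed smooth $\alpha>0$ and chart make all the functions $\alpha K(\cdot,y)$ convex near $x=2$.

## 5. MOND-WEIR TYPE SYMMETRIC DUALITY

We turn to the second pair on $X\times Y$.

PRIMAL PROBLEM.

(MP): Minimise $K(x,y)$ subject to $-\nabla_yK(x,y)\in Y^*$, $y^T\nabla_yK(x,y)\ge0$, $(x,y)\in X\times Y$.

DUAL PROBLEM.

(MD): Maximise $K(u,v)$ subject to $\nabla_xK(u,v)\in X^*$, $u^T\nabla_xK(u,v)\le0$, $(u,v)\in X\times Y$.

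Their feasible points are the mixtures with $l=1$. The appropriate condition at a regular saddle point is now weaker than (W).

(M): *Every dual mixture with $u\ne a$ satisfies $\min_jK(u,v_j)<\gamma$, and every primal mixture with $y\ne b$ satisfies $\max_jK(x_j,y)>\gamma$.*

THEOREM 4. (Weak Duality.) *A pseudo-invex kernel with a regular saddle point satisfies* (M).

PROOF: Suppose that a dual mixture with $u\ne a$ has all $K(u,v_j)\ge\gamma$. By (R1), $K(a,v_j)<K(u,v_j)$, whether or not $v_j=b$. Pseudo-invexity gives $\eta(a,u)^T\nabla_xK(u,v_j)<0$ for every $j$. Averaging contradicts the Kuhn-Tucker condition, since $u+\eta(a,u)\in X$. Primal mixtures are treated symmetrically. □

THEOREM 5. (Representation.) *Let $K$ have a regular saddle point and satisfy* (M). *For every $c>0$ there are convex charts $\varphi$ for $X_c$ and $\psi$ for $Y_c$, a positive $C^2$ function $\omega$, and a strongly convex-concave kernel $k$ on $\varphi(X_c)\times\psi(Y_c)$, such that*

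$$
K(x,y)=\gamma+\frac{k(\varphi(x),\psi(y))}{\omega(x,y)}\qquad(x\in X_c,\ y\in Y_c).\tag{12}
$$

*In particular, this holds for every pseudo-invex kernel with a regular saddle point.*

PROOF: Take $\gamma=0$. All inequalities below refer to points of $X_c\times Y_c$. We construct a positive multiple of $K$ to which Theorem 1 applies in both variables.

Fix $u\in X_c\setminus\{a\}$. By (M), the origin is outside the convex hull of the compact set

$$
\{\nabla_xK(u,y)\mid y\in Y_c,\ K(u,y)\ge0\}\ \cup\ \{-e_i\mid i\in I,\ u_i=0\}.
$$

Some $d$ therefore has positive inner product with all these vectors. They include $\nabla f(u)$, so after lengthening $d$ we have $d^T\nabla f(u)>f(u)$.

Patch these vectors as in Step 1 of Theorem 1. We obtain a smooth field $V$, equal near $a$ to the Euler field of the chart (11), such that for $x\ne a$,

$$
VK>0\ \text{ if }K\ge0,\qquad Vf>f,\qquad V_i<0\ \text{ if }i\in I,\ x_i=0.\tag{13}
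$$

Similarly there is a field $W$ in the variable $y$ such that for $y\ne b$,

$$
WK<0\ \text{ if }K\le0,\qquad Wg>g,\qquad W_j<0\ \text{ if }j\in J,\ y_j=0.\tag{14}
$$

Let $N$ be a product of open coordinate balls about $a$ and $b$, so small that $V,W$ are Euler fields there and $K$ is strictly convex-concave in these coordinates. On $N$,

$$
VK-K\ge g(y),\qquad K-WK\ge f(x).\tag{15}
$$

The first inequality is strict if $x\ne a$, and the second is strict if $y\ne b$.

By (R1), any zero of $K$ other than $(a,b)$ has both $x\ne a$ and $y\ne b$. By (13), (14) and compactness, there is $\delta>0$ such that

$$
VK>\delta\quad\text{and}\quad WK<-\delta\qquad\text{outside }N,\text{ whenever }|K|\le\delta.\tag{16}
$$

On the compact set $\{K\ge\delta\}$ we have $x\ne a$, so $f$ and $Vf-f$ have positive lower bounds there. The same is true of $g$ and $Wg-g$ on $\{K\le-\delta\}$. Choose $\varepsilon>0$ so that $\varepsilon|VK-K|$ and $\varepsilon|K-WK|$ are everywhere smaller than all these bounds.

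Next choose a smooth nondecreasing $S:R\to[0,1]$ which vanishes on a neighbourhood of $(-\infty,0]$, equals one on $[\delta,\infty)$, and satisfies $\tau S'(\tau)\le\varepsilon$. This is possible because $\int_0^\delta d\tau/\tau$ diverges. Put

$$
L=\varepsilon K+S(K)f(x)-S(-K)g(y).\tag{17}
$$

Then $L=\omega_0K$, where $\omega_0$ is $C^2$, is at least $\varepsilon$, and equals $\varepsilon$ near the zero set of $K$. We claim that

$$
VL>L\quad(x\ne a),\qquad WL<L\quad(y\ne b).\tag{18}
$$

At a point with $K\ge0$,

$$
\begin{aligned}
VL-L&=\varepsilon(VK-K)+S(K)(Vf-f)+S'(K)\,f\,VK,\\
L-WL&=\varepsilon(K-WK)+S(K)f-S'(K)\,f\,WK.
\end{aligned}
$$

If $K\ge\delta$, then $S=1$ and $S'=0$, so both expressions are positive by the choice of $\varepsilon$. If $K<\delta$ and the point is outside $N$, then (16) makes their first terms positive and their other terms nonnegative. In $N$, (15) gives $VK\ge K\ge0$ and $WK\le K$. Hence $S'(K)f\,WK\le\varepsilon f$, and

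$$
VL-L\ge\varepsilon(VK-K),\qquad L-WL\ge\varepsilon(K-WK-f).
$$

The strict cases of (15) now give (18). Points with $K\le0$ are treated by interchanging the variables and changing the sign of $K$. This proves the claim.

Since $L$ has the sign of $K$ and equals $\varepsilon K$ near $(a,b)$, conditions (A1) and (A2) for its sections follow as in Theorem 3. With the same constraints as there, (A3) follows from (13), (14) and (18). Two applications of Theorem 1 give charts in which $\alpha(x)\beta(y)L(x,y)$ is strongly convex-concave. Thus (12) holds with $\omega=\alpha\beta\omega_0$. □

EXAMPLE 3. (The denominator need not split.) On $R\times R$ let $K=B(x^2+2xy-y^2)$, where $B$ is a smooth increasing diffeomorphism of $R$ with

$$
B(0)=0,\qquad B(1)=1,\qquad B(-7)=-1,\qquad B'(1)=B'(-7).
$$

This kernel is pseudoconvex-pseudoconcave and has a regular saddle point at the origin. The function $H=K(\cdot,0)+K(\cdot,-2)$ satisfies $H(1)=H'(1)=0$ and $H(0)<0$. So $\alpha H$ is not convex on $[0,1]$ in any chart, for any smooth $\alpha>0$. For large $c$, the denominator in (12) therefore cannot be a product $\alpha(x)\beta(y)$.

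Here the inequalities of (W) hold for all mixtures with $l=1$. Thus mixtures of several points cannot be left out of Theorem 3.

## 6. SELF DUALITY

Let $X=Y$ and let $K$ be skew symmetric, that is, $K(y,x)=-K(x,y)$. Both pairs above are then self dual [9, 13]. The convex model can be chosen to retain this property.

THEOREM 6. (Self Duality.) *Let $K$ be skew symmetric, with $X=Y$ and a regular saddle point $(a,b)$. Then $a=b$ and $\gamma=0$. Under* (W), *the representation* (10) *can be chosen with $\psi=\varphi$, $\beta=\alpha$ and $k$ skew symmetric. Under* (M), *the representation* (12) *can be chosen with $\psi=\varphi$, $\omega$ symmetric and $k$ skew symmetric. In the latter representation,*

$$
\nabla_xK(x,x)=\frac{1}{\omega(x,x)}\,D\varphi(x)^TF(\varphi(x))\qquad(x\in X_c),\tag{19}
$$

*where $F$ is a strongly monotone $C^1$ map on $\varphi(X_c)$.*

PROOF: We have $0=K(a,a)\le K(a,b)\le K(b,b)=0$, so (R1) gives $a=b$ and $\gamma=0$. Hence $f=g$ and $X_c=Y_c$.

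The two families in the proof of Theorem 3 coincide, so the same chart and factor serve for both. In the proof of Theorem 5, take $W=V$ and take $N$ symmetric. Then (17) is skew symmetric and $\omega_0$ is symmetric, and again the two applications of Theorem 1 coincide. In each case $k$ is skew symmetric.

Write $k=k(w,w')$ and put $F(w)=\nabla_wk(w,w')|_{w'=w}$. Since $k$ vanishes on the diagonal, differentiation of (12) gives (19). The Jacobian of $F$ is $\nabla_{ww}k+\nabla_{ww'}k$. On the diagonal the first matrix is positive definite and the second is skew symmetric. As $\varphi(X_c)$ is compact and convex, $F$ is strongly monotone. □

The optimality system of the self dual program is the complementarity problem

$$
x\in X,\qquad\nabla_xK(x,x)\in X^*,\qquad x^T\nabla_xK(x,x)=0.
$$

Krauss [11] showed that skew symmetric convex-concave kernels represent all maximal monotone operators. By (19), passing to pseudo-invex kernels with a regular saddle point produces no further operators on bounded sets, apart from a change of coordinates and a positive factor.
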